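\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\V}{\mathcal V}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Instance-Optimal Control with Adversarial Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a known linear system driven by arbitrary disturbances, with a cost given by a norm of the trajectory. We construct one controller whose cost on every disturbance sequence is within a factor $O(\beta\log T)$ of the best controller, linear or not, that is told the entire sequence in advance up to random signs. Here $\beta$ is the UMD constant of the norm. For $\ell_p$ costs and their bounded-depth mixtures, the factor is polylogarithmic and the controller runs in polynomial time. The same method yields a separation principle. Under any linear observation model, an efficient controller attains the optimal induced gain, and the optimal competitive ratio against the clairvoyant optimum, up to polylogarithmic factors. No stability or controllability assumption is needed. Disturbance-action controllers can lose a factor $\Omega(\sqrt d)$ in dimension $d$ under each of these criteria.
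\end{abstract}

\section{Introduction}

A linear dynamical system with state $x_t$, input $u_t$ and disturbance $w_t$ evolves as
\begin{equation}\label{eq:lds}
x_t=A_tx_{t-1}+B_tu_{t-1}+w_t .
\end{equation}
Agarwal, Bullins, Hazan, Kakade and Singh \cite{abhks} asked for a controller that faces arbitrary disturbances and non-quadratic costs, and still performs almost as well as one designed with hindsight. They proved an $\tilde O(\sqrt T)$ regret bound against the best strongly stable linear feedback law. Two obstacles separate this theorem from the goal behind it.

{\bf Challenge 1.} When the cost is not quadratic, the best linear policy can be a poor controller. On a simple stable system it pays $\Omega(\sqrt d)$ times more than a nonlinear one (Section~\ref{sec:lower}). We would like to compare with \emph{all} causal controllers, but dynamic programming over this class takes exponential time.

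{\bf Challenge 2.} No uniform guarantee is possible against an unrestricted controller chosen in hindsight. If $x_2=u_1+w_2$ and the cost is $|x_2|$, hindsight pays nothing. The classical remedy is to fix a distribution or a set of disturbances, which gives up on adapting to the sequence that actually occurs.

\paragraph{Our contributions.}
We show that a small handicap makes the unrestricted benchmark attainable. Tell the benchmark the whole sequence $w$. Then cut time into blocks of a random dyadic length, and multiply the disturbances in each block by a fair sign. Let $\OPT(w)$ be the least root-mean-square cost that a causal controller can achieve in this experiment.
\begin{enumerate}
\item \emph{Instance optimality} (Theorem~\ref{thm:main}). For every linear system and every norm cost $J$, a single controller $\A$ satisfies
\[J(\A;w)\le O(\beta\log T)\cdot\OPT(w)\qquad\text{for all }w.\]
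For a sum or a maximum of Euclidean norms of total dimension $n$, the factor is $O(\log n\log T)$ and the running time is polynomial. Without being given any disturbance model, $\A$ is therefore near-optimal for all sign-symmetric sets and distributions at once.
\item \emph{A separation principle} (Theorem~\ref{thm:sep}). Under noisy partial observations, an estimator feeding $\A$ attains the optimal induced gain over all causal controllers, up to a polylogarithmic factor.
\item \emph{Competing with full hindsight} (Corollary~\ref{cor:cr}). Without the handicap, the best achievable ratio to the clairvoyant optimum depends on the system. We attain it for every system, in polynomial time and up to a polylogarithmic factor.
\item \emph{Lower bounds} (Theorem~\ref{thm:lower}). In the first result, each of the factors $\log T$ and $\log n$ is needed on some system.
\end{enumerate}
Our guarantees are multiplicative, and the cost is symmetric and known in advance. They do not imply the additive bound of \cite{abhks}, which allows costs revealed online.

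\section{Related Work}

\paragraph{Online Control:} The benchmark of \cite{abhks} has been extended to linear dynamic controllers under partial observation \cite{ssh}, and the dependence on the stability margin has been improved \cite{bbdh,xu}. Xu \cite{xu} obtains regret $O(\sqrt{T\log N})$ against $N$ possibly nonlinear policies, and characterizes which classes admit sublinear regret. These bounds depend on the complexity of the policy class. They are vacuous for the class of all controllers.

\paragraph{Competitive Control:} Competitive ratios are known for quadratic and strongly convex costs \cite{shi,gh}. For quadratic costs, Goel and Hassibi \cite{gh} compute the optimal ratio, and Goel, Agarwal, Singh and Hazan \cite{gash} attain it by regret minimization. Both use the linearity of the optimal controller. We know of no earlier efficient polylogarithmic approximation to the optimal ratio for general systems with non-quadratic costs.

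\paragraph{Robust Control:} In $H_\infty$ control, linear controllers are optimal and have a separation structure \cite{dgkf}. For peak costs, nonlinear controllers can be strictly better \cite{stoorvogel}, and known separation results rely on set-valued observers \cite{st}. The standard tractable substitute is affine disturbance feedback \cite{bggn}. It is optimal in a one-dimensional setting \cite{bip}, but loses polynomial factors already with two stages \cite{bg}. See \cite{tws} for piecewise affine policies in multistage problems.

\paragraph{Martingale Inequalities and Online Learning:} Burkholder \cite{burk} characterized martingale inequalities by special functions. Rakhlin and Sridharan \cite{rs} related such inequalities to deterministic strategies, and Foster, Rakhlin and Sridharan \cite{frs} used Burkholder functions of UMD spaces for adaptive online learning. Our hedges are strategies of this kind. Lemma~\ref{lem:extra} is a constructive form of the classical fact that the UMD property does not depend on the exponent \cite[Section 4.2]{hnvw}, and it uses the pathwise Doob inequality of \cite{abpst}. Replacing a fixed point by a distribution, as in Lemma~\ref{lem:sample}, is an idea from calibration \cite{fh} and expected variational inequalities \cite{evi}. Bounding all causal policies by dual martingales is standard \cite{bss}, as is the dyadic splitting of triangular sums \cite{kp}. What is new here is the benchmark $\OPT$ and the reduction of both control and estimation to hedging.

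\section{Problem Setting}

\subsection{Interaction Model}
We start from $x_0=0$ and $u_0=0$. In round $t=1,\dots,T$ the state moves according to \eqref{eq:lds}. The controller observes $x_t$, and hence $w_t$, and then chooses $u_t$. A \emph{causal controller} $\pi$ is any sequence of maps $(w_1,\dots,w_t)\mapsto u_t$. By adding idle rounds we take $T=2^L$ with $L\ge1$.

\subsection{Assumptions}
\begin{assumption}
The matrices $A_t,B_t$ are known. The cost of the trajectory $z=(x_t,u_t)_{t\le T}$ is $J=\|Cz\|$, where $C$ is a known linear map into a known normed space $Y=(\R^n,\|\cdot\|)$, with $n\ge2$.
\end{assumption}
We write $J(\pi;w)$ for the cost of $\pi$ on $w$. Neither the matrices nor the disturbances need to be bounded.

The \emph{UMD constant} $\beta_X$ of a normed space $X$ is the least $\beta$ such that $\E\|\sum_i\sigma_id_i\|^2\le\beta^2\,\E\|\sum_id_i\|^2$ for all finite martingale difference sequences $(d_i)$ in $X$ and all fixed signs $\sigma_i$. Our efficient results concern the following norms.

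\begin{definition}[Mixed Norms]
A mixed norm of depth $0$ is a Euclidean norm. A mixed norm of depth $D$ splits the coordinates into groups, applies a mixed norm of depth less than $D$ to each group, and takes the $\ell_p$ norm of the results, for some $p\in[1,\infty]$.
\end{definition}
The dual of a mixed norm is a mixed norm of the same depth. Total costs $\sum_t(\|Q_tx_t\|_2+\|Q_t'u_t\|_2)$, peak costs and $\ell_p$ costs have depth $1$. Sums of polyhedral stage norms, given by their facets, have depth $2$. We treat $D$ as a constant. Running times count arithmetic operations, including real powers, and ``polynomial'' refers to $T$ and all the dimensions.

\subsection{Benchmark Formulation}
For $0\le\ell<L$, the \emph{blocks of level $\ell$} are the intervals $I_i^\ell=((i-1)2^\ell,i2^\ell]$, $1\le i\le T/2^\ell$. Given signs $\sigma_i$, let $\sigma\cdot w$ be the sequence equal to $\sigma_iw_t$ for $t\in I^\ell_i$. With independent fair signs, define
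\[\OPT_\ell(w)^2=\inf_{\pi\text{ causal}}\E_\sigma J(\pi;\sigma\cdot w)^2,\qquad \OPT(w)^2=\frac1L\sum_{\ell<L}\OPT_\ell(w)^2 .\]
The controller in the infimum may depend on $w$ and $\ell$ in any way.

\subsection{Proof Techniques and Overview}
\paragraph{Prices:} Call a linear functional $p_t$ of the output $Cz$ a \emph{price} at time $t$ if no remaining input can change its value. The total value of the disturbances at these prices is bounded by a benchmark term plus the oscillation of the prices over all dyadic scales (Lemma~\ref{lem:bench}).

\paragraph{Hedging:} The UMD inequality provides a trading strategy that earns this oscillation on every price sequence (Lemma~\ref{lem:multi}). We choose each price so that the next trade equals the effect of the new disturbance, up to what the remaining inputs can supply. The trades then form a plan that we can execute. The two oscillation terms cancel, and the cost of the plan is bounded by the benchmark.

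\paragraph{Sampling:} Choosing such a price is a fixed-point problem. Since the dynamics are linear and the cost is convex, it suffices to solve it in expectation, which online gradient descent does.

\subsection{Roadmap}
Section~\ref{sec:prelim} sets up the tools. Section~\ref{sec:main} gives the algorithm, the main theorem and its proof, followed by the supporting lemmas. Section~\ref{sec:sep} treats partial observation and competitive ratios, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for a dual norm, $\Pi_\V$ for the orthogonal projection onto a subspace $\V$, and $s'=s/(s-1)$. Every norm on $\R^n$ below, and hence its dual, satisfies
\begin{equation}\label{eq:john}
n^{-1/2}|y|\le\|y\|\le n^{1/2}|y| .
\end{equation}
Mixed norms lie between $\ell_\infty$ and $\ell_1$, so they satisfy \eqref{eq:john}. For other norms we choose coordinates by John's theorem.

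\subsection{Plans}
By linearity, $Cz=\sum_t(F_tw_t+G_tu_t)$ for known matrices $F_t,G_t$. Let
\[f_t=F_tw_t,\qquad \G_t=\sum_{s\ge t}\operatorname{range}(G_s),\qquad\text{so that }\G_1\supseteq\dots\supseteq\G_T .\]
Suppose that in each round $t$ we choose a \emph{correction} $g_t\in\G_t$. We write $g_t=\sum_{s\ge t}G_su_s^{[t]}$, using a fixed linear right inverse, and play $u_s=\sum_{t\le s}u_s^{[t]}$. This is causal, and its output is $Cz=\sum_t(f_t+g_t)$. The disturbance-action policies of \cite{abhks} correspond to taking $g_t$ linear in $w_t$.

For any stream $f_1,\dots,f_T\in Y$, put $f_I=\sum_{t\in I}f_t$ and define
\begin{equation}\label{eq:opt}
\opt_\ell(f)^2=\inf\E_\sigma\Big\|\sum_i\big(\sigma_if_{I_i^\ell}+a_i(\sigma_1,\dots,\sigma_i)\big)\Big\|^2,\qquad \opt(f)^2=\frac1L\sum_{\ell<L}\opt_\ell(f)^2 ,
\end{equation}
where the infimum is over maps $a_i$ with values in $\G_{\min I_i^\ell}$. The output of any causal controller on $\sigma\cdot w$ has this form, so $\opt(f)\le\OPT(w)$ when $f_t=F_tw_t$. Adding an element of $\G_t$ to $f_t$ does not change $\opt_\ell(f)$.

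\subsection{Hedges}
\begin{definition}[Hedge]
Let $1<r<\infty$ and $\beta\ge1$. An $(r,\beta)$-hedge for a normed space $X$ maps each history $(\sigma_1,d_1,\dots,\sigma_{i-1},d_{i-1},\sigma_i)$ of signs and vectors in $X$ to a position $\zeta_i\in X^*$, in such a way that every finite sequence satisfies
\begin{equation}\label{eq:hedge}
\Big\|\sum_{i\le m}\sigma_id_i\Big\|^r\le\beta^r\Big\|\sum_{i\le m}d_i\Big\|^r+\sum_{i\le m}\ip{\zeta_i}{d_i}.
\end{equation}
It is a \emph{regular $\beta$-hedge} if $r=2$ and $\|\zeta_i\|_*\le2\beta^2i\max_{0\le j<i}\|d_1+\dots+d_j\|$.
\end{definition}

\begin{theorem}\label{thm:hedge}
For every $X=(\R^n,\|\cdot\|)$, both $X$ and $X^*$ have regular $O(\beta_X)$-hedges. A mixed norm of depth $D$ has a regular $O(\log^Dn)$-hedge that is computable in polynomial time.
\end{theorem}
The proof is in Section~\ref{sec:hedges}. For a sequence $v_0=0,v_1,\dots,v_T$ in $X$, define its \emph{oscillation} $R(v)$ by
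\[R_\ell(v)^2=\E_\sigma\Big\|\sum_i\sigma_i\big(v_{i2^\ell}-v_{(i-1)2^\ell}\big)\Big\|^2,\qquad R(v)^2=\sum_{\ell<L}R_\ell(v)^2 .\]

\begin{lemma}[Hedging All Scales]\label{lem:multi}
A regular $\beta$-hedge for $X$ yields \emph{trades} $H_t=H_t(v_1,\dots,v_t)\in X^*$ such that for all $v_1,\dots,v_T,c\in X$,
\begin{equation}\label{eq:multi}
R(v)^2\le L\beta^2\|c\|^2+\sum_{t=1}^T\ip{H_t}{v_t-c}.
\end{equation}
From $L$ runs of the hedge one obtains an unbiased estimate $\hat H_t$ of $H_t$ with $|\hat H_t|\le8n\beta^2LT\max_{s\le t}|v_s|$.
\end{lemma}
\begin{proof}
Put $v_{T+1}=c$. For each level $\ell$, run the hedge on the block increments of $v$, followed by the extra increment $c-v_T$. Let $\bar\zeta_i^\ell$ be its $i$th position, averaged over all signs. Then $h_t=-\sum_\ell\bar\zeta^\ell_{\lfloor t/2^\ell\rfloor+1}$ depends only on $v_1,\dots,v_t$, and $h_0=0$ by regularity. Average \eqref{eq:hedge} over the signs, drop the extra increment on the left by Jensen's inequality, and sum over $\ell$:
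\[R(v)^2\le L\beta^2\|c\|^2-\sum_{t=1}^{T+1}\ip{h_{t-1}}{v_t-v_{t-1}}.\]
Summation by parts gives \eqref{eq:multi} with $H_t=h_t-h_{t-1}$. To obtain $\hat H_t$, use freshly drawn signs in place of the average. Its bound follows from regularity and \eqref{eq:john}.
\end{proof}

\subsection{Sampling by Online Gradient Descent}
\begin{lemma}\label{lem:sample}
Let $K=\{c+v:v\in\V,\ |v|\le r\}$ for a subspace $\V$. Let $\Phi:K\to\R^n$ be any map with an unbiased estimator of Euclidean norm at most $\Gamma$. Using $m$ estimates, one can draw a random $v\in K$ with
\[\E\ip{\Phi(v)}{v-c}+r\,|\Pi_\V\E\Phi(v)|\le r\Gamma/\sqrt m .\]
\end{lemma}
The proof is in Appendix~\ref{app}. When a regular $\beta$-hedge is in use, put $\rho=3\beta^2n^2T^5$. Let $\textsc{Sample}(\Phi,c,\V,M)$ denote this procedure with $r=\rho M$, $\Gamma=17n\beta^2LT\rho M$, and $m=\poly(n,T,\beta)$ so large that
\begin{equation}\label{eq:sample}
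\E\ip{\Phi(v)}{v-c}+\rho M\,|\Pi_\V\E\Phi(v)|\le M^2/(nT).
\end{equation}
In both of our applications, all points have Euclidean norm at most $2\rho M$, and $\Phi$ differs from a trade by a vector of length at most $M$. So this $\Gamma$ is valid by Lemma~\ref{lem:multi}.

\section{Algorithm \& Main Result}\label{sec:main}
Algorithm~\ref{alg} turns a stream $f_t$ into random corrections. The controller $\A$ runs it on $f_t=F_tw_t$ and applies the mean corrections $\E g_t$. These are finite averages, so $\A$ is deterministic and causal. The \emph{sampled version} of $\A$ averages the corrections of independent copies of the algorithm.

\begin{algorithm}[h]
\caption{Control by Hedging}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} subspaces $\G_t$, and the trades $H_t$ of a regular $\beta$-hedge for $Y^*$.
\FOR{$t=1,\dots,T$}
\STATE Receive $f_t$. Set $\bar f_t=\Pi_{\G_t^\perp}f_t$ and $M_t=\max_{s\le t}|\bar f_s|$.
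\STATE Define $\Phi_t(p)=H_t(p_1,\dots,p_{t-1},p)-\bar f_t$.
\STATE Draw the price $p_t=\textsc{Sample}(\Phi_t,0,\G_t^\perp,M_t)$.
\STATE Draw an estimate $\hat H_t$ of $H_t(p_1,\dots,p_t)$, and output $g_t=\Pi_{\G_t}(\hat H_t-f_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
For every linear system and every norm cost, the controller $\A$ satisfies
\[J(\A;w)\le\alpha\cdot\OPT(w)\quad\text{for all }w,\qquad\text{where }\alpha=O(\beta_Y\log T).\]
For a mixed norm of depth $D$, the sampled version achieves $\alpha=O(\log^Dn\,\log T)$ on each $w$ with probability at least $1-\varepsilon$. Its running time is polynomial in the problem size and $\log(1/\varepsilon)$.
\end{theorem}
By a union bound, the sampled version can be made to succeed simultaneously on all sequences of a given polynomial bit length. This covers adaptive adversaries of that precision.

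\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the hedge from Theorem~\ref{thm:hedge}. We show that for every stream $f$, the random output $y=\sum_t(f_t+g_t)$ satisfies
\begin{equation}\label{eq:core}
\|\E y\|\le4\beta L\,\opt(f),\qquad\text{and}\qquad|y|\le\poly(n,T,\beta)\,\opt(f)\ \text{ surely}.
\end{equation}
Let $e_t=\Pi_{\G_t^\perp}\E H_t-\bar f_t$. Apply \eqref{eq:sample} conditionally on the past, then take expectations and use Jensen's inequality:
\begin{equation}\label{eq:one}
\E\ip{H_t}{p_t}+\rho M_t|e_t|\le\E\ip{p_t}{f_t}+M_t^2/(nT).
\end{equation}
Optimizing over $c$ in \eqref{eq:multi} gives, for every outcome,
\begin{equation}\label{eq:two}
R(p)^2+\frac{\|\sum_tH_t\|^2}{4L\beta^2}\le\sum_t\ip{H_t}{p_t}.
\end{equation}
Since $p_t\perp\G_t$, Lemma~\ref{lem:bench} below gives
\begin{equation}\label{eq:three}
\sum_t\ip{p_t}{f_t}\le R(p)^2+L\,\opt(f)^2,\qquad M_T^2\le nL\,\opt(f)^2 .
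\end{equation}
Sum \eqref{eq:one} over $t$ and combine it with \eqref{eq:two} and \eqref{eq:three}. The oscillation cancels, leaving
\begin{equation}\label{eq:four}
\frac{\E\|\sum_tH_t\|^2}{4L\beta^2}+\rho\sum_tM_t|e_t|\le2L\,\opt(f)^2 .
\end{equation}

Next we bound $e_t$. If $M_t=0$, all prices and trades so far vanish, and $e_t=0$. Otherwise apply \eqref{eq:four} to the stream $(f_1,\dots,f_t,0,\dots,0)$. Its first $t$ rounds are unchanged, and its benchmark is at most $\sum_{s\le t}\|\bar f_s\|\le T\sqrt nM_t$. Hence $|e_t|\le2LT^2nM_t/\rho$. By \eqref{eq:john} and \eqref{eq:three},
\[\sum_t\|e_t\|\le\frac{2L^{3/2}T^3n^2}{\rho}\,\opt(f)\le\opt(f).\]
Now $f_t+g_t=\bar f_t+\Pi_{\G_t}\hat H_t$, whose mean is $\E H_t-e_t$. So \eqref{eq:four} gives
\[\|\E y\|\le\big(\sqrt8\,\beta L+1\big)\opt(f)\le4\beta L\,\opt(f).\]
The same expression for $f_t+g_t$ shows that $|y|\le\poly(n,T,\beta)M_T$. With \eqref{eq:three}, this proves \eqref{eq:core}.

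The output of $\A$ is $\E y$, and $\opt(f)\le\OPT(w)$, which proves the first claim. For the second, average $\poly(n,T,\beta)\log(2/\varepsilon)$ independent copies. By Hoeffding's inequality, with probability at least $1-\varepsilon$ every coordinate of the average is within $\opt(f)/n$ of its mean. This adds at most $\opt(f)$ to the cost.
\end{proof}

\subsection{Bounding the Value of the Disturbances}
\begin{lemma}\label{lem:bench}
Let $p_0=0$, and let $p_t\in Y^*$ satisfy $p_t\perp\G_t$. Then $\sum_t\ip{p_t}{f_t}\le R(p)^2+L\,\opt(f)^2$. Moreover, $|\Pi_{\G_t^\perp}f_t|^2\le nL\,\opt(f)^2$ for every $t$.
\end{lemma}
\begin{proof}
Fix a level $\ell$, and let $y$ be any of the random sums in \eqref{eq:opt}. For $j<i$ the term $a_j$ is independent of $\sigma_i$, and for $j\ge i$ it lies in $\G_{\min I^\ell_i}$. Therefore
\[\E[\sigma_iy]\in f_{I_i^\ell}+\G_{\min I_i^\ell}.\]
For $\ell=0$ this gives $|\Pi_{\G_t^\perp}f_t|\le\sqrt n\,\opt_0(f)$, and the second claim follows. For any vectors $q_i\perp\G_{\min I_i^\ell}$, it gives $\sum_i\ip{q_i}{f_{I_i^\ell}}=\E\ip{\sum_i\sigma_iq_i}{y}$. By Cauchy--Schwarz,
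\begin{equation}\label{eq:dual}
\sum_i\ip{q_i}{f_{I_i^\ell}}\le\Big(\E\Big\|\sum_i\sigma_iq_i\Big\|_*^2\Big)^{1/2}\opt_\ell(f).
\end{equation}
Let $d_i^\ell=p_{i2^\ell}-p_{(i-1)2^\ell}$. By the binary expansion of $t-1$, the interval $(0,t-1]$ is the disjoint union of the blocks $I^\ell_{i-1}$ for which $i$ is even and $t\in I^\ell_i$. Writing $p_t=d_t^0+p_{t-1}$, we get
\[\sum_t\ip{p_t}{f_t}=\sum_t\ip{d^0_t}{f_t}+\sum_{\ell<L}\ \sum_{i\text{ even}}\ip{d_{i-1}^\ell}{f_{I_i^\ell}}.\]
Since the spaces $\G_t$ decrease, $d_t^0\perp\G_t$ and $d_{i-1}^\ell\perp\G_{\min I_i^\ell}$. So \eqref{eq:dual} applies to the first sum and to each inner sum. Omitting terms from a randomly signed sum does not increase its mean square norm, by Jensen's inequality. The total is thus at most $2\sum_\ell R_\ell(p)\opt_\ell(f)\le R(p)^2+L\,\opt(f)^2$.
\end{proof}

\subsection{Constructing Hedges}\label{sec:hedges}
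Hedges with exponent $s$ add up over $\ell_s$ sums. To handle mixed norms we need to change the exponent.

\begin{lemma}[Change of Exponent]\label{lem:extra}
An $(r,\beta)$-hedge for $X$ yields an $(s,468ss'\beta)$-hedge for every $1<s<\infty$, which is regular if $s=2$. Each step uses one step of the given hedge, and one evaluation of the norm and of a subgradient.
\end{lemma}
\begin{proof}
Write $v_i=\sum_{j\le i}d_j$, $\tilde v_i=\sum_{j\le i}\sigma_jd_j$ and $v_i^*=\max_{j\le i}\|v_j\|$.

\emph{Episodes.} Each episode starts at an index $a$ with a scale $\theta\ge\|v_a\|$. The first has $a=0$ and $\theta=0$, and holds no position. An episode with $\theta>0$ runs a fresh copy of the given hedge, with positions $\zeta_j$, and tracks
\[W_i=1+(3\beta\theta)^{-r}\sum_{a<j\le i}\ip{\zeta_j}{d_j}.\]
It holds the position $\zeta_i'=\theta^s(3\beta\theta)^{-r}\zeta_i$, so its profit up to step $i$ is $\theta^s(W_i-1)$. An episode ends at the first $i$ at which one of the following happens.
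\begin{itemize}
\item \emph{Exit:} $\|v_i\|>\theta$. The next scale is $\theta_+=2\|v_i\|$.
\item \emph{Win:} $\theta>0$, $\|v_i\|\le\theta$ and $W_i\ge2$. The next scale is $\theta_+=(3/2)^{1/s}\theta$.
\end{itemize}
By \eqref{eq:hedge}, $W_i\ge(\|\tilde v_i-\tilde v_a\|/(3\beta\theta))^r$ whenever $\|v_i-v_a\|\le3\theta$. So as long as the episode has not ended at $i$,
\begin{equation}\label{eq:inv}
0\le W_i<2,\qquad\|\tilde v_i-\tilde v_a\|\le6\beta\theta,\qquad\|\zeta'_{i+1}\|_*\le2\theta^{s-1}.
\end{equation}
For the last bound, note that $\|v_i-v_a\|\le2\theta$. Every $d_{i+1}$ of norm at most $\theta$ must then leave $W_{i+1}\ge0$, and $\zeta_{i+1}$ does not depend on $d_{i+1}$.

Fix $m$. Let $\Theta$ be the scale in force after step $m$, and let $P=\sum_{i\le m}\ip{\zeta_i'}{d_i}$.

\emph{Displacement.} By \eqref{eq:inv}, a winning episode moves $\tilde v$ by at most $8\beta\theta\le20s\beta(\theta_+-\theta)$. An episode that exits at $i$ moves it by at most $8\beta\|v_i\|\le8\beta(\theta_+-\theta)$. The unfinished episode moves it by at most $6\beta\Theta$. Hence
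\begin{equation}\label{eq:disp}
\|\tilde v_m\|\le26s\beta\,\Theta .
\end{equation}

\emph{Profit.} A win earns at least $\theta^s=2(\theta_+^s-\theta^s)$. An exit at $i$ has $\|d_i\|\le2\|v_i\|$, so by \eqref{eq:inv} it earns at least
\[-\theta^s-2\theta^{s-1}\|d_i\|\ge-5\|v_i\|^s\ge2(\theta_+^s-\theta^s)-9^s\|v_i\|^s .\]
The norms $\|v_i\|$ at least double from one exit to the next. The unfinished episode loses at most $\Theta^s$. Summing over the episodes,
\begin{equation}\label{eq:profit}
\Theta^s\le(18v_m^*)^s+P .
\end{equation}

\emph{Removing the maximum.} We repeat the argument of \cite{abpst}. Let $\phi_i$ be a subgradient of the norm at $v_i$, so that $\ip{\phi_{i-1}}{d_i}\le\|v_i\|-\|v_{i-1}\|$. Summation by parts gives
\[\sum_{i\le m}(v_{i-1}^*)^{s-1}\ip{\phi_{i-1}}{d_i}\le(v_m^*)^{s-1}\|v_m\|-\sum_{i\le m}\|v_i\|\big((v_i^*)^{s-1}-(v_{i-1}^*)^{s-1}\big).\]
Each nonzero term of the last sum has $\|v_i\|=v_i^*$, so that sum is at least $\int_0^{v_m^*}x\,d(x^{s-1})=(v_m^*)^s/s'$. Multiply by $ss'$ and use Young's inequality $sa^{s-1}b\le(s-1)a^s+b^s$:
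\begin{equation}\label{eq:doob}
(v_m^*)^s\le(s'\|v_m\|)^s-ss'\sum_{i\le m}(v_{i-1}^*)^{s-1}\ip{\phi_{i-1}}{d_i}.
\end{equation}
By \eqref{eq:disp}--\eqref{eq:doob}, the positions
\[(26s\beta)^s\big(\zeta_i'-18^sss'(v_{i-1}^*)^{s-1}\phi_{i-1}\big)\]
form an $(s,468ss'\beta)$-hedge.

If $s=2$, then $P\le4m\Theta v_m^*$, so \eqref{eq:profit} gives $\Theta\le(18+4m)v_m^*$. Position $m+1$ then has norm at most $(52\beta)^2(1332+8m)v_m^*\le2(1872\beta)^2(m+1)v_m^*$, so the hedge is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
For a general norm we use two published facts. First, $\beta_{X^*}=\beta_X$ \cite[Proposition 4.2.17]{hnvw}. Second, by Burkholder's theorem \cite[Theorem 4.5.6]{hnvw} there is a function $U:X\times X\to\R$ with $U(0,0)=0$ and $U(v,\tilde v)\ge\|\tilde v\|^2-\beta_X^2\|v\|^2$, such that $d\mapsto U(v+d,\tilde v+\sigma d)$ is concave for all $v,\tilde v$ and $\sigma=\pm1$. Let $\zeta_i$ be a supergradient of $d\mapsto U(v_{i-1}+d,\tilde v_{i-1}+\sigma_id)$ at $0$. Telescoping shows that this is a $(2,\beta_X)$-hedge, and Lemma~\ref{lem:extra} makes it regular.

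For mixed norms we induct on the depth. For a Euclidean norm, $\zeta_i=2(\sigma_i\tilde v_{i-1}-v_{i-1})$ is a $(2,1)$-hedge, with equality in \eqref{eq:hedge}. Now consider an $\ell_p$ sum of spaces that have hedges with constant at most $\beta$. Let $q=2+\ln n$, and let $s$ be the point of $[q',q]$ nearest to $p$. Convert each hedge to exponent $s$, with constant at most $936q\beta$. Adding the inequalities \eqref{eq:hedge} gives a hedge for the $\ell_s$ sum. The ratio of the $\ell_p$ and $\ell_s$ norms varies by a factor of at most $n^{1/q}\le e$. So rescaling the positions gives an $(s,936eq\beta)$-hedge for the $\ell_p$ sum. At the end, convert to exponent $2$. Each node of the norm runs a single copy of each child's hedge at any time, so the running time is polynomial.
\end{proof}

\subsection{Consequences for Robust and Stochastic Control}
Call a set or a distribution of sequences \emph{sign-symmetric} if it is invariant under negating any single $w_t$. Examples include products of arbitrary symmetric sets, energy balls, sets with a budget of nonzero disturbances, and independent symmetric noise.

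\begin{corollary}
The same controller $\A$ satisfies, for every sign-symmetric set $\mathcal W$ and distribution $\mathcal D$,
\[\sup_{w\in\mathcal W}J(\A;w)\le\alpha\inf_\pi\sup_{w\in\mathcal W}J(\pi;w),\qquad \E_{\mathcal D}J(\A;w)^2\le\alpha^2\inf_\pi\E_{\mathcal D}J(\pi;w)^2 .\]
\end{corollary}
\begin{proof}
For every causal $\pi$, Theorem~\ref{thm:main} gives $J(\A;w)^2\le\frac{\alpha^2}L\sum_\ell\E_\sigma J(\pi;\sigma\cdot w)^2$. Take the supremum or the expectation over $w$.
\end{proof}

Hard constraints and non-homogeneous costs reduce to norms. Write $z_t=(x_t,u_t)$. Every even, convex, piecewise linear cost that vanishes at $0$ has the form $c_t(z_t)=\max_j(|\ip{a_{tj}}{z_t}|-b_{tj})_+$ with $b_{tj}\ge0$. Fix $V>0$ and matrices $S_{tj}$. Call a trajectory \emph{acceptable} if $\sum_tc_t(z_t)\le V$ and $|S_{tj}z_t|\le1$ for all $t,j$.

\begin{corollary}
There is a controller with the following property, where $\alpha=O(\log^2n\log T)$ and $n$ is the size of the specification. For each $w$, if some causal controller is acceptable on all sign changes of $2\alpha w$, then this controller is acceptable on $w$. Its sampled version runs in polynomial time.
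\end{corollary}
\begin{proof}
Add inputs $s_{tj}$ that do not affect the state, and apply Theorem~\ref{thm:main} to the depth-$2$ cost
\[J=\max_{t,j}\max\big(|S_{tj}z_t|,|s_{tj}|\big)+\frac1V\sum_t\max_j\big|\ip{a_{tj}}{z_t}-b_{tj}s_{tj}\big| .\]
A trajectory with $J\le1$ is acceptable. An acceptable one has $J\le2$ when each $s_{tj}\in[-1,1]$ minimizes its term in the sum, which is a causal choice. Since $\OPT$ is homogeneous, the hypothesis gives $\OPT(w)\le1/\alpha$.
\end{proof}

\section{Partial Observation \& Competitive Ratio}\label{sec:sep}
Let all the uncertainty be a hidden vector $\xi$ in a known subspace $\N_0$ of a normed space $X$ with norm $\|\cdot\|_X$. We take $n$ to bound the dimension of $X$ as well. The disturbances are a known linear function of $\xi$, so $Cz=F\xi+\sum_tG_tu_t$ for a known $F$. In round $t$ the controller sees only a known linear function of $\xi$ and its past inputs. This covers sensor noise, delays, previews, and disturbances that are coupled across time. The \emph{optimal gain} is
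\[\gamma^*=\inf\{\gamma:\text{some controller $\pi$ using these observations has }J(\pi;\xi)\le\gamma\|\xi\|_X\text{ for all }\xi\in\N_0\}.\]

\begin{theorem}[Separation]\label{thm:sep}
There is an estimator, independent of the cost, whose composition with Algorithm~\ref{alg} gives a controller with
\[J\le O(\beta_X\beta_Y\log T)\,\gamma^*\|\xi\|_X\qquad\text{for all }\xi\in\N_0 .\]
For mixed norms of depths $D_X$ and $D_Y$, the sampled version achieves the factor $O(\log^{D_X+D_Y}n\,\log T)$ on each $\xi$ with probability at least $1-\varepsilon$. Its running time is polynomial in the problem size and $\log(1/\varepsilon)$.
\end{theorem}
The controller never computes $\gamma^*$. Even without inputs, $\gamma^*$ can be the $\ell_4\to\ell_4$ norm of an arbitrary matrix, which has no efficient polylogarithmic approximation unless NP has quasi-polynomial algorithms \cite{bv}.

\begin{proof}
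\emph{The estimator.} After subtracting the effect of its own inputs, the controller knows $\xi+\N_t$ in round $t$, for known subspaces $\N_0\supseteq\N_1\supseteq\cdots$. For the analysis, append idle rounds in which inputs have no effect and $\xi$ is revealed. We may thus assume $\N_T=\{0\}$.

Let $c_t$ be the point of $\xi+\N_t$ of least Euclidean norm, and let $M_t=|c_t|$. For $s\le t$ we have $c_s\perp\N_s$ and $c_s-c_t\in\N_s$. Hence $M_s\le M_t$ and $|c_s-c_t|\le M_t$. Let $H_t$ be the trades of a regular $\beta$-hedge for $X$. The estimate in round $t$ is
\[v_t=\textsc{Sample}\big(H_t(v_1,\dots,v_{t-1},\cdot),\,c_t,\,\N_t,\,M_t\big)\in\xi+\N_t .\]

\emph{Its oscillation.} Let $e_t=\Pi_{\N_t}\E H_t$. As before, \eqref{eq:sample} gives
\[\E\ip{H_s}{v_s-c_s}\le M_s^2/(nT)-\rho M_s|e_s| .\]
Also $\E\ip{H_s}{c_s-c_t}\le M_t|e_s|$ for $s<t$. Apply \eqref{eq:multi} to $v^{(t)}=(v_1,\dots,v_t,c_t,\dots,c_t)$ with $c=c_t$:
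\begin{equation}\label{eq:est}
0\le\E R(v^{(t)})^2\le L\beta^2\|c_t\|_X^2+\frac{M_t^2}n+M_t\sum_{s<t}|e_s|-\rho M_t|e_t| .
\end{equation}
We claim that $|e_t|\le M_t/(nT)$. If $M_t=0$, then $e_t=0$. Otherwise, induction and \eqref{eq:est} give $\rho|e_t|\le(L\beta^2n+2)M_t$, and the claim follows from the choice of $\rho$. Since $v_T=c_T=\xi$, the case $t=T$ of \eqref{eq:est} now yields
\begin{equation}\label{eq:osc}
\E R(v)^2\le L\beta^2\|\xi\|_X^2+2|\xi|^2/n\le3L\beta^2\|\xi\|_X^2 .
\end{equation}

\emph{The composition.} Feed $f_t=F(v_t-v_{t-1})$ to Algorithm~\ref{alg}. Since $\sum_tf_t=F\xi$, its output $y$ is the true output $Cz$ under its corrections.

Fix an outcome $v$, a level $\ell$, and a controller $\pi$ of gain $\gamma$. Run $\pi$ on the hidden vector $\xi^\sigma=\sum_i\sigma_i(v_{i2^\ell}-v_{(i-1)2^\ell})$. The $i$th summand lies in $\N_{(i-1)2^\ell}$, so it is invisible until block $i$ begins. The inputs of $\pi$ during block $i$ therefore depend only on $\sigma_1,\dots,\sigma_i$, and its output has the form \eqref{eq:opt}. Hence $\opt_\ell(f)\le\gamma R_\ell(v)$, and so
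\[\opt(f)\le\gamma^*R(v)/\sqrt L .\]
Apply \eqref{eq:core} conditionally on $v$, and then \eqref{eq:osc}. If $\tilde\beta$ is the constant of the hedge for $Y^*$, the mean corrections have cost
\[\|\E y\|\le4\tilde\beta L\,\E\,\opt(f)\le7\beta\tilde\beta L\,\gamma^*\|\xi\|_X .\]
Finally, $|v_t|\le2\rho|\xi|$, so \eqref{eq:core} gives $|y|\le\poly(n,T,\beta,\tilde\beta)\gamma^*\|\xi\|_X$ surely. Hoeffding's inequality applies to independent copies of the whole procedure, as in Theorem~\ref{thm:main}.
\end{proof}

Let $J^{\rm off}(w)$ be the least cost of any input sequence on $w$, chosen with full hindsight. A controller is \emph{$\gamma$-competitive} if $J(\pi;w)\le\gamma J^{\rm off}(w)$ for all $w$. Here $w$ may be restricted to a subspace, and the observations may be any linear functions of $w$ and the past inputs.

\begin{corollary}\label{cor:cr}
Suppose that $C$ is injective, and let $\gamma^*$ be the infimum of the competitive ratios of all controllers. The controller of Theorem~\ref{thm:sep} is $O(\beta_Y^2\log T)\gamma^*$-competitive. For a mixed norm of depth $D$, its sampled version achieves the ratio $O(\log^{2D}n\,\log T)\gamma^*$ with high probability in polynomial time.
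\end{corollary}
\begin{proof}
Take $X=Y$, and let $\N_0$ consist of the outputs $Cz$ of all trajectories. Each $\xi\in\N_0$ determines $z$, and hence $w$, linearly. The least norm of a $\xi$ that yields a given $w$ is $J^{\rm off}(w)$. The cost of a controller depends on $\xi$ only through $w$. So having gain $\gamma$ is the same as being $\gamma$-competitive.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We state the bounds for deterministic controllers. They extend to the expected cost of randomized ones, because averaging the inputs does not increase a convex cost.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item There is a system with a Euclidean cost, so $\beta_Y=1$, on which every controller has $J\ge\Omega(\log T)\OPT(w)$ for some $w$.
\item There is a system with an $\ell_\infty$ cost and $T\le2\log_2n$, on which every controller has $J\ge\frac12\log_2n$ for some $w$ with $\OPT(w)\le1$.
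\item There is a stable time-invariant system of dimension $2d$, with a fixed stage cost of depth $1$ and optimal competitive ratio $1$, for which the following holds. If $u_t$ is affine in $w_t$ given $w_1,\dots,w_{t-1}$, then $J\ge\frac{\sqrt d}8\max(\OPT(w),J^{\rm off}(w))$ for some $w\ne0$.
\end{enumerate}
\end{theorem}
The third part applies to all linear and disturbance-action policies, and to the algorithm of \cite{abhks} itself.

\begin{proof}
(1) We adapt the Hilbert-matrix example for triangular truncation \cite{kp}. Let $\mathbf e_s$ be the standard basis of $\R^T$, let $x_t=x_{t-1}+u_{t-1}\mathbf e_t+w_t$ with scalar inputs, and let $J=|x_T|$. Take
\[w_t=\sum_{s\le t}\frac{\epsilon_s\mathbf e_s}{t-s+1},\]
where $\epsilon_s=\pm1$ agrees in sign with the controller's $u_{s-1}$. Coordinate $s$ of $x_T$ has magnitude at least $\sum_{k\le T-s+1}1/k$. So $J=\Omega(\sqrt T\log T)$.

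With blocks of length $b$, the benchmark uses $u_{s-1}$ to cancel the entire contribution to coordinate $s$ of the blocks that began before round $s$. Let the next block begin in round $s+j$, where $0\le j<b$. What remains has mean square at most
\[\sum_{i\ge0}\Big(\sum_{k=j+ib+1}^{j+(i+1)b}\frac1k\Big)^2\le\Big(1+\ln\frac{2b}{j+1}\Big)^2+\frac{\pi^2}6 .\]
Each $j$ occurs equally often, and the average of this bound over $j$ is $O(1)$. Hence $\OPT(w)=O(\sqrt T)$.

(2) We adapt the load-balancing adversary of \cite{anr}. Index $n=2^k$ coordinates by the leaves of a binary tree. Let $A_t=I$ and $J=\|x_T\|_\infty$, with $k<T\le2k$. For $t\le k$, the input $u_t$ can add any vector that sums to zero under each node of depth $t-1$. Later inputs have no effect, and later disturbances vanish.

Let $S_0$ be the set of all leaves, and put $w_t=\frac12\mathbf 1_{S_{t-1}}$. After $u_t$ is chosen, let $S_t$ be the child of $S_{t-1}$ on which $x_t+B_{t+1}u_t$ has the larger average. This average grows by at least $\frac12$ in each round, so $J\ge k/2$. The benchmark moves the $t$th disturbance, whatever its sign, onto $S_{t-1}\setminus S_t$. These sets are disjoint, so its cost is $1$.

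(3) Let $Q$ be a symmetric orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. The state is $(x_t,x_t')$, with disturbances entering the first half only:
\[x_t=w_t,\qquad x_t'=x_{t-1}+Qu_{t-1},\qquad J=\sum_t\big(|x_t|+\|x_t'\|_1+\|u_t\|_1\big).\]
Minimizing $\|w_t+Qu_t\|_1+\|u_t\|_1$ for $t<T$, and playing $u_T=0$, is $1$-competitive. Draw each $w_t$ uniformly from the columns of $I$ and $Q$ and their negatives. On every such sequence this controller pays at most $2T$, so $\OPT(w)$ and $J^{\rm off}(w)$ are at most $2T$.

Now condition on the past, and let $u_t=a+Mw_t$. By symmetry and convexity, the expected cost is least when $a=0$. For any matrix $Z$, the sum of the absolute entries is at least $\sqrt d\,|\operatorname{tr}(ZQ)|$. Applying this to $(I+QM)Q$ and to $M$ gives
\[\E\big[\|w_t+Qu_t\|_1+\|u_t\|_1\big]\ge\frac{\sqrt d}{2d}\big(|\operatorname{tr}(I+QM)|+|\operatorname{tr}(QM)|\big)\ge\frac{\sqrt d}2 .\]
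So some sequence has $J\ge(T-1)\sqrt d/2\ge T\sqrt d/4$.
\end{proof}

Symmetry of the cost cannot be dropped from Theorem~\ref{thm:main}. Let $x_2=u_1+w_2$ in $\R^d$, where $u_1$ sums to zero, and let the cost be $\max_j(x_{2,j})_+$. Every controller pays at least $1$ on some $w_2=\mathbf e_i$. The benchmark plays $\mathbf 1/d-\mathbf e_i$ and pays at most $1/d$ for either sign.

\section{Conclusion}
For linear systems with mixed-norm costs, knowing the disturbances in advance, except for their signs, is worth only a polylogarithmic factor. An efficient controller can therefore compete with all causal controllers on each individual sequence. The same hedging argument, applied to estimation, gives near-optimal output feedback and near-optimal competitive ratios. We do not know whether the product $\log n\log T$ is needed on a single system, or whether the factor in Theorem~\ref{thm:sep} can be made constant in polynomial time. Our running times are large polynomials, which we have not tried to optimize.

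\appendix
\section{Proof of Lemma~\ref{lem:sample}}\label{app}
\begin{proof}
If $r\Gamma=0$, return $c$. Otherwise run online gradient descent \cite{zink}. Set $v^1=c$ and $\eta=r/(\Gamma\sqrt m)$. Let $v^{j+1}$ be the Euclidean projection of $v^j-\eta\hat\Phi_j$ onto $K$, where $\hat\Phi_j$ is a fresh estimate of $\Phi(v^j)$. For every $a\in K$,
\[2\eta\ip{\hat\Phi_j}{v^j-a}\le|v^j-a|^2-|v^{j+1}-a|^2+\eta^2\Gamma^2 .\]
Let $v$ be uniform among $v^1,\dots,v^m$. Summing and taking expectations gives $\E\ip{\Phi(v)}{v-a}\le r\Gamma/\sqrt m$ for every fixed $a\in K$. Maximizing the left side over $a\in K$ proves the lemma.
\end{proof}

\end{document}
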